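# Near-Optimal Running Time for Error-Bounded Binary Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Binary matrix factorization describes a binary data set as a sum of $k$ discrete patterns. We consider ordinary integer arithmetic and squared error, and ask how much time is needed to come within a factor $1+\varepsilon$ of the smallest error. The fastest known algorithm takes time $2^{\tilde O(k^2/\varepsilon^4)}$, up to a polynomial in the input size. We give a randomized algorithm that takes time $2^{\tilde O(k^2+k/\varepsilon^2)}$ and also handles a regularized objective. Its analysis views the patterns as a lattice and uses the reverse Minkowski theorem to compress a sample of the unknown factor. Under the randomized Exponential Time Hypothesis, we show that the new exponent is optimal up to polylogarithmic factors, for every trade-off between $\varepsilon$ and $k$ with $k$ above an absolute constant. Under the same hypothesis, deciding whether an exact factorization exists takes time $2^{\Omega(k^2)}$, which matches the known algorithm for binary rank.

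**Keywords:** Binary matrix factorization, binary rank, approximation scheme, regularization, lattices, Exponential Time Hypothesis

## 1. INTRODUCTION

A discrete pattern is the outer product of two binary vectors: a group of data points together with the attributes they share. PROXIMUS [17] compresses and clusters binary data by extracting such patterns one at a time with a heuristic. Shen, Ji and Ye [22] asked for approximations with guaranteed error. They found a single pattern within twice the optimal error by a minimum cut, and treated a regularized objective in the same way.

The general problem fits $k$ patterns together. For an $m\times n$ matrix $A$, let

$$\mathrm{OPT}_k(A)=\min\left\{\|A-UV\|^2:\ U\in\{0,1\}^{m\times k},\ V\in\{0,1\}^{k\times n}\right\},\tag{1}$$

where the product is over the integers and $\|\cdot\|$ is the Frobenius or Euclidean norm. The least $k$ with $\mathrm{OPT}_k(A)=0$ is the *binary rank*, or biclique partition number, of $A$.

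Problem (1) is NP-hard already for $k=1$ [8, 12]. Ban et al. [3] and Fomin et al. [10] gave $(1+\varepsilon)$-approximations in time doubly exponential in $k$. Omitting polynomial factors, Kumar et al. [18] obtained a constant ratio in time $2^{O(k^2\log k)}$, and Velingker et al. [24] obtained ratio $1+\varepsilon$ in time $2^{\tilde O(k^2/\varepsilon^4)}$. Here $\tilde O$ hides powers of $\log(k/\varepsilon)$.

Chandran, Issac and Karrenbauer [6] compute the binary rank in time $2^{O(k^2)}$. Their doubly exponential lower bound concerns the Boolean product. For (1), we know of no earlier lower bound whose exponent is superlinear in $k$.

This paper determines the exponent in both parameters, up to polylogarithmic factors. The lower bounds assume the Exponential Time Hypothesis (ETH): 3-SAT with $N$ clauses cannot be solved in time $2^{o(N)}$ [16]. Its randomized form also excludes bounded-error algorithms. The contributions are as follows.

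- We restate the problem on a lattice in Section 2. In Section 3 we derive a randomized $(1+\varepsilon)$-approximation with running time $2^{\tilde O(k^2+k/\varepsilon^2)}\,\mathrm{poly}(mn)$.
- We obtain the same guarantee for every value of the regularization parameter in Section 4.
- We show in Section 5 that, under ETH, binary rank cannot be computed in time $2^{o(k^2)}\mathrm{poly}(mn)$. No finite approximation ratio is achievable in that time.
- We also show in Section 5 that, under randomized ETH, the exponent $k^2+k/\varepsilon^2$ is optimal up to polylogarithmic factors whenever $k$ exceeds an absolute constant.

Like the algorithms in [2, 3, 10, 18, 24], ours guesses the optimal factor on a sample of rows. A sample of $k/\varepsilon^2$ rows, with $k$ unknown bits each, would give the exponent $k^2/\varepsilon^2$. The new observation is that the directions that need many samples are those in which a row carries few bits.

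## 2. REFORMULATION ON A LATTICE

Throughout Sections 2 and 3, $A$ may have any rational entries in $[0,1]$. Fix an optimal pair $(U,V^*)$. Write $x_i$ for the rows of $U$, $u_t$ for its columns, and $a_j$ for the columns of $A$.

The cost of a vector $v\in\{0,1\}^k$ for column $j$ is $c_j(v)=\|a_j-Uv\|^2$. With $d=v-v'\in\{-1,0,1\}^k$,

$$c_j(v)-c_j(v')=\langle U(v+v')-2a_j,\ Ud\rangle .\tag{2}$$

We will estimate (2) from a short description of $U$.

### 2.1 Guessing the Norm

**LEMMA 1.** *Given $k$ and $m$, one can list $2^{O(k^2)}m$ rational matrices, each with $k$ independent columns and at most $37k$ rows, such that some member $B$ satisfies:*

*(a) $\|Ud\|\le\|Bd\|$ for all $d\in\mathbb R^k$;*

*(b) $\|Bd\|^2\le10\|Ud\|^2$ for all $d\in\{-1,0,1\}^k$ with $Ud\ne0$.*

PROOF. By the sparsification theorem of [4], there are weights $s_i\ge0$, at most $36k$ of them nonzero, with
$$U^TU\preceq\sum_i s_ix_ix_i^T\preceq2U^TU.$$
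We may ignore zero rows. The diagonal entries then show that $s_i\le2m$.

Let $\gamma$ and $\gamma_0$ be the largest powers of 4 not exceeding $1/k$ and $1/(36k^3)$. For each nonzero $s_i$, round $\max(s_i,\gamma_0)$ up to a power of 4, called $\hat s_i$. Let $B$ consist of the rows $\sqrt{\hat s_i}\,x_i^T$ and the block $\sqrt\gamma\,I$. Then
$$U^TU\preceq B^TB\preceq8U^TU+(2/k)I.$$
This gives (a). It also gives (b), since a nonzero integer vector $Ud$ has norm at least 1.

The number of matrices of this form is $(2^k\cdot O(\log 2mk))^{36k}\le2^{O(k^2)}m$. □

For this $B$, consider the lattice $\Lambda=B\mathbb Z^k$ and the vectors $f_i=B(B^TB)^{-1}x_i$. Since $\langle f_i,Bd\rangle=(Ud)_i$, each $f_i$ lies in the dual lattice $\Lambda^*$. By (a),

$$\sum_i f_if_i^T\preceq I.\tag{3}$$

### 2.2 Decomposition into Levels

Call a lattice *sparse* if all its nonzero sublattices have determinant at least 1. Its nonzero vectors then have norm at least 1. A sparse lattice of determinant 1 is called *stable*.

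Put $\tau=100\pi(\log_2k+2)^2$. The reverse Minkowski theorem of Regev and Stephens-Davidowitz [21] gives $\sum_{y\in L}e^{-\tau\|y\|^2}\le3/2$ for every sparse lattice $L$ of rank at most $k$. Hence, for all $b\ge0$,

$$\sum_{y\in L\setminus\{0\}}e^{-(\tau+b)\|y\|^2}\le e^{-b}/2.\tag{4}$$

We also use the *canonical filtration* [15, 21]. This is a chain of primitive sublattices $\{0\}=\Lambda_0\subset\dots\subset\Lambda_g=\Lambda$. Its quotients $M_e$ are obtained by projecting $\Lambda_e$ orthogonally to $\Lambda_{e-1}$. Each $M_e$ equals $\beta_e$ times a stable lattice, where $\beta_1<\dots<\beta_g$. The dual of a stable lattice is stable.

Each $\Lambda_e$ is the unique sublattice of least determinant in its rank. The ranks that occur are the vertices of the lower convex hull of the logarithms of these least determinants. The densest-sublattice algorithm of [7] therefore computes the chain in time $2^{O(k^2\log 2k)}$, times a polynomial in the size of $B$.

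**LEMMA 2.** *Within that time one can compute an orthogonal decomposition $\operatorname{span}\Lambda=F_1\oplus\dots\oplus F_h$, with projections $P_\ell$, and integer powers of two $\alpha_1<\dots<\alpha_h$, such that for every $\ell$ both of the following are sparse lattices:*

*(a) the image of $\Lambda$ under $y\mapsto\sum_{\ell'\ge\ell}P_{\ell'}y/\alpha_{\ell'}$;*

*(b) the image of $\Lambda^*$ under $f\mapsto\sum_{\ell'\le\ell}2\alpha_{\ell'}P_{\ell'}f$.*

PROOF. Group the indices $e$ into levels, so that $\alpha_\ell\le\beta_e<2\alpha_\ell$ on level $\ell$. Let $F_\ell$ be the span of the quotients $M_e$ on that level.

A lattice is sparse if it has a chain of primitive sublattices with sparse quotients. Indeed, intersect any sublattice with the chain. Its determinant is the product of the determinants of the resulting quotients. Each of these projects injectively and orthogonally into a sparse lattice, so its determinant is at least 1.

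The lattice in (a) has a chain with quotients $M_e/\alpha_{\ell'}$, where $\ell'$ is the level of $e$. The lattice in (b) inherits the reversed chain of annihilators, with quotients $2\alpha_{\ell'}M_e^*$. These are stable lattices scaled by $\beta_e/\alpha_{\ell'}\ge1$ and $2\alpha_{\ell'}/\beta_e\ge1$, respectively, so they are sparse. □

Denote the squared norms of the two images by
$$\mu_\ell(y)=\sum_{\ell'\ge\ell}\|P_{\ell'}y\|^2/\alpha_{\ell'}^2,\qquad \nu_\ell(f)=\sum_{\ell'\le\ell}4\alpha_{\ell'}^2\|P_{\ell'}f\|^2 .$$
For $y=Bd$, set $q_\ell=\alpha_\ell^2\mu_\ell(y)$, and define $z^\ell\in\mathbb R^m$ by $z_i^\ell=\langle f_i,P_\ell y\rangle$. By (3) and a geometric sum,

$$\sum_\ell z^\ell=Ud,\qquad \|z^\ell\|^2\le\|P_\ell y\|^2\le q_\ell,\qquad\sum_\ell q_\ell\le\tfrac43\|y\|^2.\tag{5}$$

The vector $z^\ell$ vanishes outside $N_\ell=\{i:\nu_\ell(f_i)>0\}$. Inequality (3) gives $\sum_i\|P_\ell f_i\|^2\le\dim F_\ell$, and Lemma 2(b) gives $\nu_\ell(f_i)\ge1$ on $N_\ell$. Therefore

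$$|N_\ell|\le\sum_i\nu_\ell(f_i)\le4k\alpha_\ell^2.\tag{6}$$

## 3. ERROR-BOUNDED APPROXIMATIONS

This section proves the following theorem.

**THEOREM 3.** *Let $A\in[0,1]^{m\times n}$ be rational and let $0<\varepsilon\le1/2$. A randomized algorithm finds, with probability at least $4/5$, binary factors of inner dimension $k$ whose error is at most $(1+\varepsilon)\mathrm{OPT}_k(A)$. Its running time is a polynomial in the input size times*
$$\exp\!\left(O\!\left(k^2\log(k/\varepsilon)+k\varepsilon^{-2}\log^4(k/\varepsilon)\right)\right).$$

We start with a coarse solution. Round $A$ to the nearest binary matrix. This moves $A$ by at most $\sqrt{\mathrm{OPT}_k(A)}$, because $UV^*$ is integral. Apply the constant-ratio algorithm of [18] to the result, repeating it until its success probability is $0.95$. By the triangle inequality, we obtain binary factors $\tilde U,\tilde V$ of inner dimension $k$ with
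$$W:=\|A-\tilde U\tilde V\|^2=O(\mathrm{OPT}_k(A)).$$

If $W=0$ we are done. Otherwise, let $r_j$ be column $j$ of $A-\tilde U\tilde V$, and let $w_i$ be the squared norm of its row $i$. The rows *kept* at level $\ell$ are
$$K_\ell=\{i:\ w_i\ge\varepsilon^2W/(4k^2\alpha_\ell^2)\}.$$
By (6), the other relevant rows carry little of the residual:

$$\sum_{i\in N_\ell\setminus K_\ell}w_i\le\varepsilon^2W/k.\tag{7}$$

We write $b|_K$ for the vector $b$ with its entries outside $K$ set to zero. The description of $U$ consists of tables and a sample.

### 3.1 Tables of Inner Products

A *table* holds one vector $T_\ell(b)\in F_\ell$ for each level $\ell$ and each of the $3k$ vectors $b=u_t,\ \tilde u_t,\ \tilde u_t|_{K_\ell}$, where $1\le t\le k$.

**LEMMA 4.** *One can list $(k/\varepsilon)^{O(k^2)}$ tables such that one of them satisfies, for all these $\ell$ and $b$ and all $y\in\Lambda$,*
$$\left|\langle T_\ell(b),y\rangle-\langle b,z^\ell\rangle\right|\le\varepsilon q_\ell/k .$$

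PROOF. The vector $\sum_ib_iP_\ell f_i$ would give the exact inner product. Only rows in $N_\ell$ contribute to it, so by (3) and (6) its norm is at most $2\sqrt k\,\alpha_\ell$. A grid of $(k/\varepsilon)^{O(\dim F_\ell)}$ points contains a point within distance $\varepsilon\alpha_\ell/k$ of it. The dimensions sum to $k$, which gives the count.

The resulting error is at most $\varepsilon\alpha_\ell\|P_\ell y\|/k$. If $P_\ell y\ne0$, then $\mu_\ell(y)\ge1$ by Lemma 2(a). Hence $\alpha_\ell\|P_\ell y\|\le\alpha_\ell^2\sqrt{\mu_\ell(y)}\le q_\ell$. □

### 3.2 Samples with a Short Description

Set
$$s=\left\lceil3\varepsilon^{-2}\left(\tau+\ln(k/\varepsilon^2)\right)\right\rceil,\qquad p_\ell=\min(1,s/\alpha_\ell^2),\qquad Q=4k^2s/\varepsilon^2 .$$
Draw independent uniform numbers $\theta_i\in(0,1]$. Polynomially many random bits suffice, since the $p_\ell$ are dyadic.

The sample at level $\ell$ is $S_\ell=\{i\in K_\ell:\theta_i\le p_\ell\}$. By the definition of $K_\ell$, every $S_\ell$ lies in the pool
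$$J=\{i:\ \theta_i\le Qw_i/W\}.$$
This is a length-squared sample of the residual, as in [11], and its expected size is at most $Q$.

Let $\ell(i)$ be the largest $\ell$ with $\theta_i\le p_\ell$, or 0 if there is none. The *record* is the tuple of vectors
$$g_i=\sum_{\ell\le\ell(i)}P_\ell f_i\qquad(i\in J).$$
It determines $z^\ell_i$ for every $y$, every $\ell$ and every $i\in S_\ell$.

**LEMMA 5.** *With probability at least $0.9$, we have $|J|\le20Q$ and $\sum_{i\in J}\nu_{\ell(i)}(g_i)\le80sk$. If the first inequality holds, all possible records satisfying the second can be enumerated in time $\exp(O(k\varepsilon^{-2}\log^4(k/\varepsilon)))$, times a polynomial in the input size.*

PROOF. The $p_\ell$ are nonincreasing, so $\ell\le\ell(i)$ exactly when $\theta_i\le p_\ell$. Thus
$$\mathbb E\sum_{i\in J}\nu_{\ell(i)}(g_i)\le\sum_\ell4p_\ell\alpha_\ell^2\sum_i\|P_\ell f_i\|^2\le4sk .$$
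Two applications of Markov's inequality prove the first claim.

Let $b=\ln(20Q)$. By Lemma 2(b) and (4), the number of records of total weight at most $80sk$ is at most
$$e^{80sk(\tau+b)}\prod_{i\in J}\sum_{g}e^{-(\tau+b)\nu_{\ell(i)}(g)}\le e^{80sk(\tau+b)}\left(1+\tfrac1{40Q}\right)^{20Q}\le2e^{80sk(\tau+b)},$$
where $g$ ranges over the possible values of $g_i$.

These values are found by trying the $2^k$ choices of $x_i$. The zero vector is among them, so every partial record within the weight bound extends to a full one. Backtracking therefore enumerates the records. □

### 3.3 Approximation Algorithm

Let $[x]_M$ be the point of $[-M,M]$ nearest to $x$. Given a table and a record, we estimate $\langle r_j,Ud\rangle$ as follows, where $y=Bd$:

$$X_{j\ell}(y)=\frac1{p_\ell}\sum_{i\in S_\ell}A_{ij}\,[z_i^\ell]_{1/\varepsilon},\qquad M_j(y)=\varepsilon\|y\|^2+\frac{\|r_j\|^2}{4\varepsilon},$$

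$$R_j(y)=\Big[\sum_\ell\Big(X_{j\ell}(y)-\sum_t\tilde V_{tj}\,\langle T_\ell(\tilde u_t|_{K_\ell}),y\rangle\Big)\Big]_{M_j(y)} .$$

With $y=B(v-v')$, our estimate of (2) is

$$\Delta_j(v,v')=\sum_{\ell,t}\Big\langle(v_t+v_t')T_\ell(u_t)-2\tilde V_{tj}T_\ell(\tilde u_t),\ y\Big\rangle-2R_j(y).$$

**Algorithm 1: Rank-$k$ binary approximation**

*Data:* $A$, $k$, $\varepsilon$.
*Result:* a pair of binary factors.

*Phase One:* Compute $\tilde U,\tilde V$. If $W=0$, return this pair. Draw the $\theta_i$. If $|J|>20Q$, return the same pair.

*Phase Two:* For each $B$ from Lemma 1, compute its levels. Then, for each table from Lemma 4 and each record from Lemma 5:

1. For every $j$, choose $\hat v_j\in\{0,1\}^k$ minimizing the score
$$\max_{v'\in\{0,1\}^k}\left(\Delta_j(v,v')-18\varepsilon\|B(v-v')\|^2\right).$$
2. Find the best left factor for $\hat V=(\hat v_1,\dots,\hat v_n)$ by trying all $2^k$ choices in each row.

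Return the pair of least error.

### 3.4 Analysis of Solution Quality

Consider the iteration with the correct $B$, table and record.

**LEMMA 6.** *There are random numbers $\eta_j\ge0$, with $\mathbb E\sum_j\eta_j\le\frac34\varepsilon W$, such that for all $j,v,v'$,*
$$\left|\Delta_j(v,v')-\big(c_j(v)-c_j(v')\big)\right|\le18\varepsilon\|B(v-v')\|^2+2\eta_j .$$

PROOF. Since $|x-[x]_{1/\varepsilon}|\le\varepsilon x^2$ and $0\le A_{ij}\le1$, inequality (5) gives
$$\left|\mathbb EX_{j\ell}(y)-\langle a_j|_{K_\ell},z^\ell\rangle\right|\le\varepsilon q_\ell .$$

If $p_\ell=1$ or $\mu_\ell(y)=0$, then $X_{j\ell}(y)$ equals its mean. Otherwise it is a sum of independent terms. Their total variance is at most $q_\ell/p_\ell$, and each lies within $1/(\varepsilon p_\ell)$ of its mean. Bernstein's inequality gives
$$\Pr\big[|X_{j\ell}-\mathbb EX_{j\ell}|>\varepsilon q_\ell\big]\le2e^{-\frac38\varepsilon^2p_\ell q_\ell}\le2e^{-(\tau+\ln(k/\varepsilon^2))\mu_\ell(y)} .$$
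This event depends on $y$ only through its image in the lattice of Lemma 2(a). By (4), the probability that it occurs for some $y\in\Lambda$ is at most $\varepsilon^2/k$. Call column $j$ *bad* if it occurs at some level. There are at most $k$ levels, so a column is bad with probability at most $\varepsilon^2$.

Define
$$\eta_j=\frac1{4\varepsilon}\sum_\ell\big\|r_j|_{N_\ell\setminus K_\ell}\big\|^2+\mathbf 1[j\text{ is bad}]\,\frac{\|r_j\|^2}{2\varepsilon}.$$
By (7), $\mathbb E\sum_j\eta_j\le\varepsilon W/4+\varepsilon W/2$. We claim that

$$|R_j(y)-\langle r_j,Ud\rangle|\le6\varepsilon\|y\|^2+\eta_j.\tag{8}$$

We have $|\langle r_j,Ud\rangle|\le\|r_j\|\|y\|\le M_j(y)$. So the final truncation never increases the error, and the error is at most $2M_j(y)$. This proves (8) for bad columns.

For any other column, the error at level $\ell$ has four sources. Truncation of $z^\ell$, sampling, and the table each contribute at most $\varepsilon q_\ell$. The omitted rows contribute
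$$\big|\langle r_j|_{N_\ell\setminus K_\ell},z^\ell\rangle\big|\le\varepsilon q_\ell+\big\|r_j|_{N_\ell\setminus K_\ell}\big\|^2/(4\varepsilon).$$
Summing over $\ell$ and using (5) proves (8).

Finally, substitute $a_j=\sum_t\tilde V_{tj}\tilde u_t+r_j$ into (2). At each level, the coefficients of the remaining table entries in $\Delta_j$ have absolute sum at most $4k$. By Lemma 4 and (5), they contribute an error of at most $\frac{16}3\varepsilon\|y\|^2$. Adding twice (8) completes the proof. □

PROOF OF **Theorem 3.** With probability at least $4/5$, the coarse solution is as stated, both inequalities of Lemma 5 hold, and $\sum_j\eta_j\le15\varepsilon W$. The correct iteration is then carried out.

Column $v_j^*$ of $V^*$ minimizes $c_j$. By Lemma 6, its score is at most $2\eta_j$, and hence so is the score of $\hat v_j$. Taking $v'=v_j^*$ and applying Lemma 6 again,
$$c_j(\hat v_j)-c_j(v_j^*)\le36\varepsilon\|B(\hat v_j-v_j^*)\|^2+4\eta_j .$$
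If $U\hat v_j=Uv_j^*$, the left side is zero. Otherwise Lemma 1(b) gives $\|B(\hat v_j-v_j^*)\|^2\le20\,(c_j(\hat v_j)+c_j(v_j^*))$. In both cases,
$$(1-720\varepsilon)\,c_j(\hat v_j)\le(1+720\varepsilon)\,c_j(v_j^*)+4\eta_j .$$
For small $\varepsilon$, summing over $j$ gives $\|A-U\hat V\|^2\le(1+O(\varepsilon))\mathrm{OPT}_k(A)$. Step 2 finds a left factor at least as good as $U$. Dividing $\varepsilon$ by an absolute constant gives the stated ratio.

Each iteration takes time $2^{O(k)}$ times a polynomial. Lemmas 1, 2, 4 and 5 give the total running time. □

## 4. REGULARIZATION

The regularizer of [22] for a single pattern is $\lambda\|u\|^2\|v\|^2=\lambda\|uv^T\|^2$. For $k$ patterns we use $\lambda\|UV\|^2$.

**COROLLARY 7.** *For binary $A$ and rational $\lambda\ge0$, the objective $\|A-UV\|^2+\lambda\|UV\|^2$ can be approximated within $1+\varepsilon$, with the running time and success probability of Theorem 3.*

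PROOF. The objective equals
$$(1+\lambda)\Big\|\frac{A}{1+\lambda}-UV\Big\|^2+\frac{\lambda}{1+\lambda}\|A\|^2 .$$
The second term is a nonnegative constant. Apply Theorem 3 to $A/(1+\lambda)$. □

## 5. LIMITS OF EFFICIENT APPROXIMATION

The two theorems of this section account for the two terms of the exponent.

**THEOREM 8.** *A 3-CNF formula with $N$ clauses can be mapped in polynomial time to a binary matrix $A$ and a rank $k=O(\sqrt N)$ such that $\mathrm{OPT}_k(A)=0$ exactly when the formula is satisfiable. Under ETH, time $2^{o(k^2)}\mathrm{poly}(mn)$ therefore suffices neither for binary rank nor for any finite approximation ratio. Under randomized ETH, this extends to randomized algorithms.*

**THEOREM 9.** *There are absolute constants $c$ and $k_0$ and a randomized reduction with the following properties. Its input is $k\ge k_0$, $\varepsilon\in(0,1/2]$, and a 3-CNF formula with at most*
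$$(k^2+k/\varepsilon^2)\big/\log^c(k/\varepsilon)$$
*clauses. In time $\mathrm{poly}(k/\varepsilon)$ it outputs a binary matrix $A$ and a number $\vartheta$. With probability at least $0.9$, we have $(1+\varepsilon)\mathrm{OPT}_k(A)\le\vartheta$ if the formula is satisfiable, and $\mathrm{OPT}_k(A)>\vartheta$ if it is not.*

*Under randomized ETH, no $(1+\varepsilon)$-approximation therefore runs in time*
$$\exp\!\left((k^2+k/\varepsilon^2)/\log^{c+1}(k/\varepsilon)\right)\mathrm{poly}(mn).$$

### 5.1 Factors with Prescribed Entries

We regard a pattern as a set of rows together with a set of columns. In a *masked instance*, each entry of $U$ and $V$ is fixed to 0, fixed to 1, or free.

**LEMMA 10.** *Given a masked instance with a binary matrix and $r$ patterns, and any $k\ge21r$, one can construct a binary matrix $A'$ such that $\mathrm{OPT}_k(A')$ equals the masked optimum. The time is polynomial in $k$ and the size of the instance.*

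PROOF. Every row and column added below is repeated more times than an upper bound on the current optimum. The number of entries times the squared number of patterns is such a bound. A solution whose error is at most that optimum therefore has an error-free copy of every added row and column.

*Step 1: removing entries fixed to 1.* Let $X_t$ and $Y_t$ be the rows and columns permitted in pattern $t$. Add a column with ones on $X_t$ and a row with ones on $Y_t$. They have a one where they cross and zeros elsewhere. Permit both in pattern $t$.

Add two patterns for each $t$. The first may use only the new column and the rows that were free in $t$. The second may use only the new row and the columns that were free in $t$. Now make all permitted entries free.

An old solution extends with no new error. Pattern $t$ takes the new row and column, and the two new patterns fill the gaps.

Conversely, take an error-free copy of the new column. Its one in a row formerly fixed to 1 can be covered only by $t$, so $t$ contains that row. The argument for columns is symmetric. The new patterns do not touch old entries, so the optimum is unchanged. There are now $3r$ patterns.

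*Step 2: removing entries fixed to 0.* Again let $X_t,Y_t$ be the permitted sets. For each $t$, introduce seven symbols $0,1,2,3,1',2',3'$. Add seven rows and seven columns, labelled by sets of these symbols. Each entry among them is the size of the intersection of its two labels:

| | $\{0,1'\}$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1',2'\}$ | $\{2',3'\}$ | $\{3',0\}$ |
|---|---|---|---|---|---|---|---|
| $\{0,1\}$ | **1** | 1 | 0 | 0 | 0 | 0 | 1 |
| $\{1,2\}$ | 0 | **1** | 1 | 0 | 0 | 0 | 0 |
| $\{2,3\}$ | 0 | 0 | **1** | 1 | 0 | 0 | 0 |
| $\{3,0\}$ | 1 | 0 | 0 | **1** | 0 | 0 | 1 |
| $\{1'\}$ | 1 | 0 | 0 | 0 | **1** | 0 | 0 |
| $\{2'\}$ | 0 | 0 | 0 | 0 | 1 | **1** | 0 |
| $\{3'\}$ | 0 | 0 | 0 | 0 | 0 | 1 | **1** |

The four rows with two symbols also have ones on $Y_t$. The four columns with two symbols also have ones on $X_t$. Finally, add $k-21r$ row and column pairs, each with a one where the pair crosses. All other new entries are zero.

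To extend an old solution, use one pattern per symbol and one per final pair.

- Each gadget row or column joins the patterns in its label.
- An old column in $Y_t$ joins $\{0,2\}$ if it belonged to $t$, and $\{1,3\}$ otherwise.
- An old row in $X_t$ joins $\{0,2'\}$ if it belonged to $t$, and $\{1',3'\}$ otherwise.

All new entries are exact, and the product on the old entries is unchanged.

Conversely, choose error-free copies of all new rows and columns. Consider the $k$ diagonal ones in the new block. For any two of them, at least one of the two crossing entries is zero, so no pattern covers both. Each of the $k$ patterns therefore covers exactly one.

The pattern through the first diagonal entry of gadget $t$ has its old rows in $X_t$ and its old columns in $Y_t$. Every other pattern has no old row or no old column. We thus recover a masked solution of no greater error. □

### 5.2 Dependence on the Rank

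PROOF OF **Theorem 8.** After a standard linear-size transformation, each clause has at most three distinct variables and each variable occurs in at most three clauses. Let $N$ now denote the new number of clauses, and let $n_0=\lceil\sqrt N\rceil$.

We first place the literal occurrences in distinct cells of a grid. Assign the variables greedily to $3n_0+7$ grid rows, at most $n_0$ per row, so that variables sharing a clause receive different rows. This is possible because at most $3n_0$ rows are full and at most six others are excluded.

Each grid row now has at most $3n_0$ occurrences. Among $9n_0+1$ grid columns, we can therefore assign to each clause in turn a column where all its cells are still unused.

The matrix contains the grid as an all-ones block. For each clause, add a *clause row* with ones in all grid columns. For each pair of opposite occurrences of a variable, add a *conflict column* with ones in all grid rows. Clause rows and conflict columns meet in zeros.

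For each grid row $a$ and grid column $b$, use the following patterns. Memberships not listed are fixed to 0.

- $R_a$ contains row $a$. It may contain grid columns, and rows of clauses that have an occurrence in row $a$.
- $C_b$ contains column $b$. It may contain grid rows, and columns of conflicts that involve an occurrence in column $b$.
- $R'_a$ may contain row $a$, and columns of conflicts not placed in row $a$.
- $C'_b$ may contain column $b$, and rows of clauses not placed in column $b$.

Suppose the formula is satisfied. Cover cell $(a,b)$ by $R_a$ if it holds a true literal, and by $C_b$ otherwise. Each clause row joins the pattern $R_a$ of one of its true literals, and the patterns $C'_b$ cover its remaining ones. Each conflict column joins the pattern $C_b$ of its false literal, and the patterns $R'_a$ cover its remaining ones. The error is zero.

Suppose the error is zero. Each cell $(a,b)$ is covered by exactly one of $R_a$ and $C_b$. Mark its literal in the first case.

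A clause row can cover the entry in its own grid column only through the pattern $R_a$ of one of its occurrences. That occurrence is then marked. A conflict column can cover the entry in its own grid row only through the pattern $C_b$ of one of its two occurrences. That occurrence is then unmarked. So the marked literals are consistent and satisfy every clause.

There are $O(\sqrt N)$ patterns, and Lemma 10 removes the masks. An algorithm with any finite ratio distinguishes zero from positive error. □

### 5.3 Dependence on the Accuracy

The next reduction uses random signs to turn a Euclidean norm into an average of absolute values, an idea familiar from hardness proofs for matrix norms [5]. It also embeds constraints in a sparse network, as Marx does [19], using Valiant's random routing [23]. Golowich [14] proved an inverse-quadratic lower bound in $\varepsilon$ for the related problem of free games.

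We use two published results.

First, Dinur's PCP theorem [9] and the standard linear-size reductions [1, 20] map a formula with $N$ clauses to a graph and a threshold. The graph has $E\le N\operatorname{polylog}N$ edges, no isolated vertices, and maximum degree at most a constant $d_0$. Its maximum cut reaches the threshold if the formula is satisfiable. Otherwise it falls short by at least $\gamma_1E$, for a constant $\gamma_1>0$.

Second, let $Z$ be a sum of independent centered variables bounded by 2, with variance $\sigma^2$. The mean central limit theorem [13] gives

$$\mathbb E\max(0,Z)=\sigma/\sqrt{2\pi}\pm O(1).\tag{9}$$

PROOF OF **Theorem 9.** If $\varepsilon^{-2}\le k$, use the reduction of Theorem 8 with $\vartheta=0$. Lemma 10 supplies the exact rank $k$. Assume from now on that $\varepsilon^{-2}>k$.

Let $L$ be the largest integer with $126L2^L\le k$. Set $K=2^L$ and $D=\lfloor c_1\varepsilon^{-2}/L^4\rfloor$. The small constant $c_1$ is chosen at the end, and $k_0$ after it. Then $KD=\Omega(k\varepsilon^{-2}/\log^5k)$. For large $c$, we can take disjoint copies of the graph so that
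$$KD/(200d_0)\le E\le KD/(100d_0).$$

*Routing.* The network has $2L$ cyclically ordered layers. Each layer has one node for every string in $\{0,1\}^L$. Spread the vertices of the graph evenly over layer 0, and let $\mathrm{home}(u)$ be the string assigned to $u$.

For each edge $uv$, draw an independent uniform $\omega\in\{0,1\}^L$. The successive windows of length $L$ in the string $\mathrm{home}(u)\,\omega\,\mathrm{home}(v)$ define a walk of $2L$ steps around the layers. At most $4LK$ pairs of nodes can be consecutive on such walks. Call these pairs *links*.

The expected number of walks through a node is at most $d_0\lceil2E/K\rceil\le D/20$. To see this in a layer $i\le L$, note that only $2^i$ starting strings are compatible with the node. A walk from any of them reaches it with probability $2^{-i}$. The later layers are symmetric. By the Chernoff bound, with probability $0.99$ no node outside layer 0 carries more than $D/2$ walks.

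Each vertex is a variable belonging to its home node. Each step of a walk gives a new variable belonging to the two nodes of that step. Replace edge $uv$ by the path through its $2L$ step variables. Assign the successive path edges to the successive nodes of the walk. Give the first edge the sign $s_e=-1$ and the others the sign $s_e=1$.

Every node has at most $D$ variables. Pad it with isolated variables to exactly $D$. Its edges form a star forest, which splits into $d_0$ matchings. In total there are $\Gamma=2LKd_0$ matchings, some possibly empty.

For a matching $M$, let $\phi_M(y)=\sum_{e=jj'\in M}s_ey_jy_{j'}$. The maximum $\Phi$ of $\sum_M\phi_M(y)$ over $y_j\in\{-1,0,1\}$ is attained at a sign vector, by multilinearity. Optimizing along each path gives

$$\Phi=(2L-1)E+2\cdot\mathrm{maxcut}.\tag{10}$$

*The matrix.* Each variable $j$ has two columns, $j^+$ and $j^-$. If $j$ belongs to two nodes, one of them uses these two names in the opposite order. Node $t$ has a pattern that is free on the columns of its variables and excluded from all other columns. Define
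$$y^t_j=V_{t,j^+}-V_{t,j^-}\in\{-1,0,1\}.$$

For each matching $M$ at node $t$, draw $\rho$ independent vectors $g\in\{\pm1\}^D$ as follows. Start with independent uniform signs. For each edge $e=jj'\in M$, independently with probability $\kappa$, reset $g_{j'}=s_eg_j$.

Each vector gives a row with $(1\pm g_j)/2$ in column $j^\pm$ and zeros in the columns of other variables. The row may join only pattern $t$. Its error is $D$ if it stays out and $D-\langle g,y^t\rangle$ if it joins. Its least error is thus $D-\max(0,\langle g,y^t\rangle)$.

For each link $\{t,t'\}$, add $\Gamma\rho D+1$ identical rows, with ones exactly on the columns of the two nodes. These rows are fixed to belong to $t$, to $t'$, to one new pattern, and to nothing else. The new pattern has no other rows. It is free on the columns that belong to exactly one of the two nodes and excluded from the rest.

These rows can be made exact precisely when $V_{t,\cdot}+V_{t',\cdot}=1$ on the shared columns. Their multiplicity forces this at the optimum. Because of the exchanged names, it implies $y^t_j=y^{t'}_j$. So an optimal solution defines a single vector $y$, and every sign vector $y$ can be realized.

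There are at most $6LK$ patterns. Lemma 10 therefore gives a matrix $A$ for which $\mathrm{OPT}_k(A)$ is the masked optimum.

*The gap.* Take $\rho=O(D^2(D+\log\Gamma))$. By Hoeffding's inequality, with probability $0.99$ the average of $\max(0,\langle g,y^t\rangle)$ is within 1 of its expectation, for every matching and all $3^D$ vectors $y^t$.

The variance of $\langle g,y^t\rangle$ is $\sigma^2=\|y^t\|^2+2\kappa\phi_M(y)$, and $|\phi_M|\le D/2$. By concavity,
$$\sigma\le\sqrt D+\kappa\phi_M(y)/\sqrt D .$$
For sign vectors this is an equality up to $\kappa^2\sqrt D/2$, because $\sqrt{1+x}\ge1+x/2-x^2/2$ on $[-1,1]$. With (9), we obtain

$$\frac{\mathrm{OPT}_k(A)}\rho=\Gamma D-\frac{\Gamma\sqrt D+\kappa\Phi/\sqrt D}{\sqrt{2\pi}}\ \pm\ O\!\left(\Gamma(1+\kappa^2\sqrt D)\right).\tag{11}$$

By (10), the values of $\Phi$ in the two cases are separated by $2\gamma_1E=\Omega(\Gamma D/L)$. The main terms of (11) are therefore separated by $\Omega(\kappa\Gamma\sqrt D/L)$.

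Choose $\kappa$ to be a small enough constant times $1/L$. The term $\Gamma\kappa^2\sqrt D$ is then a small fraction of this separation. So is the term $\Gamma$ once $k\ge k_0$, because $D/L^4\to\infty$ with $k$.

A gap of at least $c_2\rho\Gamma\sqrt D/L^2$ remains in $\mathrm{OPT}_k(A)$, where $c_2>0$ does not depend on $c_1$. On the other hand,
$$\varepsilon\,\mathrm{OPT}_k(A)\le\varepsilon\rho\Gamma D\le\sqrt{c_1}\,\rho\Gamma\sqrt D/L^2 .$$
Take $\sqrt{c_1}<c_2/3$, and let $\vartheta$ be a rational number in the middle third of the gap. □

## 6. CONCLUSION

Under randomized ETH, and for ranks above an absolute constant, fitting $k$ discrete patterns within a factor $1+\varepsilon$ of the optimal error takes time $2^{\tilde\Theta(k^2+k/\varepsilon^2)}$, up to a polynomial in the input size. The exponent changes regime at $\varepsilon\approx k^{-1/2}$. Down to that accuracy it is, up to logarithmic factors, the exponent needed merely to recognize an exact factorization. The upper bound is unconditional and also holds with regularization.

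These are worst-case results, and we make no claim about practical speed. They concern the integer product and do not cover Boolean or $\mathrm{GF}(2)$ arithmetic. Removing the polylogarithmic gap between Theorems 3 and 9 remains open.
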